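\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{alg}{Algorithm}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Solve}{\mathrm{Solve}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}

\title{Distributed accelerated resolvent methods without stored multipliers\\ for multi-agent monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We seek a zero of a sum of $M$ private maximal monotone operators on a Hilbert space, assuming that a zero exists and that each resolvent can be evaluated at any step size. The standard fast methods store about one multiplier per agent. We show that this storage can be avoided at almost no cost in the rate. For every $\eta\in(0,1)$ we construct a strongly convergent method whose primal--dual residual after $n$ rounds is $O(n^{-1+\eta})$. The agents keep nothing between rounds and evaluate $O(\log n)$ resolvents per round. The coordinator sees only averages and stores $O(\log n)$ vectors, independently of $M$. For strongly monotone operators with known bounds on the data, a restarted version has error $O(n^{-1+\eta})$. We also prove that deterministic methods which only chain local resolvent steps and average the results cannot beat the order $n^{-1/2}$, already for two strongly monotone operators in infinite dimension. This holds for all step sizes, any number of local steps, and any inertial or anchoring rule at the coordinator.
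\end{abstract}

\section{Introduction}

Many tasks in network control, game theory and machine learning ask a group of agents to agree on one decision without pooling their data. A general model is the \emph{multi-agent monotone inclusion}
\begin{equation}\label{prob}
\text{find } x\in H \text{ such that } 0\in\sum_{i=1}^{M}A_i x,
\end{equation}
where $H$ is a real Hilbert space and the maximal monotone operator $A_i$ is known only to agent $i\in I=\{1,\dots,M\}$. It covers sums of convex functions, convex--concave saddle problems and variational inequalities. It also covers, when multipliers exist, the minimization of $\sum_i(f_i+h_i)$ over the common fixed points of firmly nonexpansive mappings $T_i$, through $A_i=\partial f_i+\nabla h_i+N_{\mathrm{Fix}\,T_i}$.

For this last problem Gebrie \cite{Geb}, building on Iiduka \cite{Ii13,Ii16}, proposed incremental and parallel proximal gradient methods with inertia and Halpern anchors, and left strong convergence and rates for future work. These methods belong to a family that starts with Passty \cite{Pas} and the barycentric proximal method \cite{LL}: local steps are composed or averaged, the step sizes vanish, and no multipliers are formed. The basic schemes of this family need no memory at the agents, which matters when agents are numerous and seldom available \cite{Kai}. They are slow, however. Their error bound is of order $n^{-1/2}$ even under strong monotonicity.

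A second family keeps one multiplier per agent. Spingarn's method \cite{Spi}, combined with Halpern's iteration, has residual $O(1/n)$ \cite{Lie,Kim}; see \cite{NNT} for recent fast methods on networks. Here the total storage grows linearly with $M$. Ryu \cite{Ryu} (for $M=3$) and Malitsky and Tam \cite{MT} proved that $M-1$ vectors are unavoidable for stationary schemes that evaluate each resolvent once per iteration. Such \emph{minimal lifting} remains a design target \cite{XZ}.

If the $A_i$ are subdifferentials of Lipschitz convex functions, both advantages are available. The averaged resolvent is then a gradient step on a smoothed objective, and Nesterov's acceleration gives objective error $O(1/n)$ \cite{Nes,Yu,WS}. This argument needs a potential. A firmly nonexpansive mapping, the basic object of \cite{Geb}, is the resolvent of an arbitrary maximal monotone operator and in general has none. We therefore ask: \emph{can agents that store nothing solve (\ref{prob}) about as fast as agents that store multipliers?} We give a two-part answer.

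\begin{description}
\item[(i).] Yes, if the multipliers are recomputed from a short common message. Assume that (\ref{prob}) has a solution and that resolvents are available at all step sizes. For every $\eta\in(0,1)$ we obtain strong convergence and residual $O(n^{-1+\eta})$ after $n$ rounds, with $O(\log n)$ stored vectors and $O(\log n)$ resolvent evaluations per agent and round (Theorem~\ref{T1}). Allowing $O(\log^2 n)$ of each gives $n^{-1+o(1)}$. No constant depends on $M$.
\item[(ii).] The usual accelerating devices do not suffice. On a normalized class of strongly monotone problems, a restarted version of our method has error $O(n^{-1+\eta})$ (Theorem~\ref{T2}). On the same class, with two agents in infinite dimension, every deterministic method built on chained and averaged resolvent steps has worst-case error at least $1/(96\sqrt n)$, whatever its coordinator does (Theorem~\ref{T3}).
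\end{description}

To our knowledge, (i) is the first resolvent method for general monotone operators that approaches the $1/n$ rate with logarithmic storage independent of $M$. It does not contradict \cite{Ryu,MT}, since it is not stationary and reuses resolvents.

The method rests on one observation. A proximal step of \emph{any} length on Spingarn's primal--dual operator produces multipliers that each agent can recover from its previous multiplier, two common vectors and one resolvent evaluation. A block of short steps that approximates one long step can therefore be erased and replaced by a single record, and this can be done recursively. Inexact proximal steps go back to Rockafellar \cite{Roc}. The exchange of storage for recomputation recalls Griewank's checkpointing \cite{Gri}. For convex functions, dual variables are represented by primal points in Lan and Zhou \cite{LZ}.

Section~\ref{S2} collects the tools. Section~\ref{S3} presents and analyzes the methods, and Section~\ref{S4} proves the lower bounds. The lemmas are proved in the appendices.

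\section{Required basics from monotone operator theory}\label{S2}

\begin{definition}
An operator $A:H\to2^H$ is \emph{monotone} if $\langle y-y',a-a'\rangle\ge0$ whenever $a\in Ay$ and $a'\in Ay'$. It is \emph{maximal monotone} if, in addition, it has no proper monotone extension. We write $J_{\lambda A}=(\Id+\lambda A)^{-1}$ for $\lambda>0$, and $\zer A=\{x:0\in Ax\}$.
\end{definition}

\begin{proposition}[\cite{BC}]\label{P1}
Every monotone operator has a maximal monotone extension. If $A$ is maximal monotone, then:
\begin{description}
\item[(a).] $J_{\lambda A}$ and $\Id-J_{\lambda A}$ are single-valued, everywhere defined and nonexpansive. In particular, $\|w-J_{\lambda A}w\|\le\dist(w,\zer A)$, and $\|z-J_Az\|\le\|v\|$ for $v\in Az$.
\item[(b).] If $\zer A\ne\emptyset$, then $J_{\tau A}w$ converges strongly to the projection of $w$ onto $\zer A$ as $\tau\to\infty$.
\end{description}
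\end{proposition}

We equip $H^M$ with the inner product $\frac1M\sum_i\langle y_i,y_i'\rangle$ and identify $x\in H$ with $(x,\dots,x)$. Let $Py=\frac1M\sum_iy_i$ and $Q=\Id-P$; these are complementary orthogonal projections. We call $(y,a)\in H^M\times H^M$ a \emph{graph point} if $a_i\in A_iy_i$ for all $i\in I$. The \emph{partial inverse} is the operator $F$ on $H^M$ with graph
\[
\{(Py+Qa,\;Pa+Qy):(y,a)\text{ is a graph point}\}.
\]

\begin{proposition}[\cite{Spi}]\label{P2}
If all $A_i$ are maximal monotone, then so is $F$. Moreover:
\begin{description}
\item[(a).] If graph points $(y,a)$ and $(y',a')$ correspond to $(z,v)$ and $(z',v')$, then $\langle z-z',v-v'\rangle=\langle y-y',a-a'\rangle$.
\item[(b).] Every graph point satisfies $Py+Qa=J_F(y+a)$.
\item[(c).] $\zer F=\{x^*+u^*: x^*\in H,\ Pu^*=0,\ u_i^*\in A_ix^*\ (i\in I)\}$.
\end{description}
\end{proposition}

Thus $Pz$ solves (\ref{prob}) whenever $z\in\zer F$. The \emph{residual} of a graph point is
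\[
\res(y,a)=\|Pa+Qy\|=\Big(\Big\|\frac1M\sum_{i}a_i\Big\|^2+\frac1M\sum_i\|y_i-Py\|^2\Big)^{1/2}.
\]

We also need the following special case of the minimax theorem.

\begin{proposition}[\cite{Sion}]\label{P3}
Let $\psi_0,\dots,\psi_k$ be real concave functions on a finite-dimensional space that tend to $-\infty$ at infinity. If every convex combination of them has a nonnegative maximum, then there is a point at which all of them are nonnegative.
\end{proposition}

\section{Proposed methods}\label{S3}

\begin{assumption}\label{A1}\leavevmode
\begin{description}
\item[(A1)] Each $A_i$ is maximal monotone, and agent $i$ can evaluate $J_{\lambda A_i}$ for every $\lambda>0$.
\item[(A2)] Problem (\ref{prob}) has a solution.
\end{description}
\end{assumption}

We fix $x_0\in H$ and put $R=\dist(x_0,\zer F)$, which is finite by (A2).

\begin{condition}\label{C1}
$B\ge2$ is an integer, $\alpha=1/B$, and $K=1+\lceil 2B\ln(8B^2)\rceil$.
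\end{condition}

For $\tau>0$ and $p,v\in H$ let
\[
Y_i^\tau(p,v)=v+\tau\big(p-J_{A_i/\tau}(p+v/\tau)\big).
\]
A \emph{program} $\pi$ is a finite list of instructions. Agent $i$ executes it on two registers $(u_i,s_i)$ that start at $(0,0)$. There are two kinds of instruction, with $\beta\in[0,1]$, $\tau>0$ and $p,g\in H$:
\begin{align*}
\mathsf D(\beta):&\quad u_i\leftarrow\beta u_i+(1-\beta)s_i,\\
\mathsf U(\beta,\tau,p,g):&\quad s_i\leftarrow Y_i^\tau\big(p,\beta u_i+(1-\beta)s_i\big)-g.
\end{align*}
We say that $\pi$ \emph{produces} the final contents $(u,s)\in H^M\times H^M$. A dot denotes concatenation.

In one \emph{round}, the coordinator sends the same message $(\pi,\tau,p)$ to all agents. Agent $i$ executes $\pi$, computes
\begin{equation}\label{round}
y_i=J_{A_i/\tau}(p+u_i/\tau),\qquad a_i=u_i+\tau(p-y_i)\in A_iy_i,
\end{equation}
reports $a_i$, and erases everything. The coordinator receives only a vector $g$ with $\|g-Pa\|\le\vartheta$. We take $\vartheta=0$ except where $\vartheta$ is mentioned explicitly.

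A round can be run in parallel. It can also be run incrementally, by passing the message and a running sum once around a ring. All results of this section apply to both implementations.

\subsection{Distributed Recursive Resolvent Algorithm}\label{S31}

The basic routine approximates $J_{\tau F}$ for $\tau=B^\ell$. It takes an anchor and a warm start. Their primal parts $x$ and $\xi$ are held by the coordinator, and their dual parts are the registers produced by $\pi$.

\par\noindent\rule{\textwidth}{1pt}
\begin{alg}[$\Solve(\ell;x,\xi,\pi)$]\label{alg1}
Let $B,\alpha,K$ satisfy Condition~\ref{C1} and put $\tau=B^\ell$.
\begin{description}
\item[Step 1.] If $\ell=0$, set $p=x$ and go to Step 4.
\item[Step 2.] Set $\xi_0=\xi$ and $\pi_0=\pi$. For $k=1,\dots,K$ compute
\begin{align*}
(p_k,g_k,\xi_k)&=\Solve\big(\ell-1;\ \alpha x+(1-\alpha)\xi_{k-1},\ \xi_{k-1},\ \pi_{k-1}\cdot\mathsf D(\alpha)\big),\\
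\pi_k&=\pi_{k-1}\cdot\mathsf U(\alpha,\alpha\tau,p_k,g_k).
\end{align*}
\item[Step 3.] Set $p=\xi_K+g_K/\tau$ and discard all instructions added in Step 2.
\item[Step 4.] Run one round with the message $(\pi,\tau,p)$ and receive $g$. Return $(p,g,\xi^+)$, where $\xi^+=p-g/\tau$.
\end{description}
\end{alg}
\noindent\rule{\textwidth}{1pt}

\begin{lemma}\label{L1}
If $\pi$ has length $d$, then $\Solve(\ell;x,\xi,\pi)$ uses $1+K+\dots+K^\ell\le2K^\ell-1$ rounds and sends programs of length at most $d+K\ell$. Each agent evaluates at most $d+K\ell+1$ resolvents per round. The coordinator stores $O(d+K\ell+1)$ vectors of $H$.
\end{lemma}

The next lemma is the core of the analysis. It shows that the accuracy gained in Step 2 survives the erasure in Step 3.

\begin{lemma}\label{L2}
Let {\rm(A1)} hold and let $\pi$ produce $(u,s)$ with $\|Pu\|,\|Ps\|\le\vartheta$. Let $(y,a)$ be the graph point computed in the last round of $\Solve(\ell;x,\xi,\pi)$, and put
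\[
w=x+Qu,\qquad z=\xi+Qs,\qquad z^+=\xi^++Qa.
\]
Then, with $\tau=B^\ell$,
\[
\|z^+-J_{\tau F}w\|\le\frac1{4B}\|z-J_{\tau F}w\|+3(4B^2)^\ell\vartheta .
\]
\end{lemma}

Note that $\pi\cdot\mathsf U(1,\tau,p,g)$ produces $(u,a-g)$, and that $Q(a-g)=Qa$ and $\|P(a-g)\|\le\vartheta$. Hence one instruction makes $z^+$ available as a new warm start.

\subsection{Distributed Accelerated Stateless Algorithm}\label{S32}

\par\noindent\rule{\textwidth}{1pt}
\begin{alg}\label{alg2}
Choose integers $2\le B_0\le B_1\le\cdots$. For $\ell=0,1,2,\dots$ perform the following \emph{stage}, with $B=B_\ell$ in Condition~\ref{C1} and $\tau=\tau_\ell=B_\ell^{\,\ell}$.
\begin{description}
\item[Step 1.] Set $\xi=x_0$ and let $\pi$ be empty.
\item[Step 2.] Repeat $\ell+1$ times: set $(p,g,\xi)\leftarrow\Solve(\ell;x_0,\xi,\pi)$, and replace $\pi$ by the single instruction $\mathsf U(1,\tau,p,g)$.
\item[Step 3.] Call $\Solve(0;\xi,\xi,\pi\cdot\mathsf D(0))$ and output its $\xi^+$.
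\end{description}
\end{alg}
\noindent\rule{\textwidth}{1pt}

\medskip
For $n\ge2$, consider the last stage completed within $n$ rounds. Let $\hat x_n$ be its output and $(y^n,a^n)$ the graph point of its last round. By (\ref{round}), $\hat x_n=Py^n$.

\begin{theorem}\label{T1}
Under Assumption~\ref{A1}, Algorithm~\ref{alg2} has the following properties.
\begin{description}
\item[(a).] Let $\eta\in(0,1)$ and $B_\ell=B$ for all $\ell$, where $B$ is so large that $2K\le B^{1/(1-\eta)}$. Then
\[
\res(y^n,a^n)\le\frac{8BR}{n^{1-\eta}} .
\]
During the first $n$ rounds, the number of stored vectors and the number of resolvent evaluations per agent and round are $O(K\log n)$.
\item[(b).] If $B_\ell=\ell+2$, then $\res(y^n,a^n)\le R\,n^{-1+o(1)}$, and both numbers are $O(\log^2n)$.
\item[(c).] In both cases $\hat x_n$ converges strongly to a solution of (\ref{prob}).
\end{description}
The implied constants and the term $o(1)$ do not depend on $M$, $H$ or the $A_i$.
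\end{theorem}

\begin{proof}
We first analyze stage $\ell$, allowing $\vartheta\ge0$. Let $z_\tau=J_{\tau F}x_0$. Then $\|x_0-z_\tau\|\le R$ and $(x_0-z_\tau)/\tau\in Fz_\tau$, so $\|z_\tau-J_Fz_\tau\|\le R/\tau$ by Proposition~\ref{P1}(a).

Every call in Step 2 has $u=0$, hence anchor $w=x_0$. The first has warm start $x_0$, and each later one starts from the point $z^+$ of its predecessor. Since $(4B^2)^\ell\le\tau^4$, Lemma~\ref{L2} shows that the point $z=\xi+Qs$ reached after Step 2 satisfies
\[
\|z-z_\tau\|\le(4B)^{-\ell-1}R+\tfrac87\cdot3\tau^4\vartheta\le R/\tau+4\tau^4\vartheta .
\]
The graph point of Step 3 has $y+a=\xi+s=z+Ps$. By Proposition~\ref{P2}(b), $Pa+Qy=(\Id-J_F)(y+a)$. As $\Id-J_F$ is nonexpansive,
\begin{equation}\label{stage}
\res(y,a)\le\|y+a-z_\tau\|+R/\tau\le2R/\tau+5\tau^4\vartheta .
\end{equation}

Now let $\vartheta=0$, and write $K_\ell$ for the value of $K$ in stage $\ell$. By Lemma~\ref{L1}, that stage takes at least $K_\ell^{\,\ell}$ and at most $2(\ell+1)K_\ell^{\,\ell}\le2(2K_\ell)^\ell$ rounds. If it is the last one completed within $n$ rounds, then
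\begin{equation}\label{count}
K_\ell^{\,\ell}\le n\le4(2K_{\ell+1})^{\ell+1}.
\end{equation}
Up to that time, storage and evaluations per agent and round are $O((\ell+1)K_{\ell+1})$.

(a). By (\ref{count}), $\ell\le\log_2n$ and $n\le4(B\tau_\ell)^{1/(1-\eta)}$. Hence $\tau_\ell\ge n^{1-\eta}/(4B)$, and (\ref{stage}) gives the claim.

(b). Here $\ell\le K_\ell=O(\ell\ln\ell)$. Thus (\ref{count}) gives $\ln n=(1+o(1))\,\ell\ln\ell=(1+o(1))\ln\tau_\ell$. The residual bound follows from (\ref{stage}). Moreover, $(\ell+1)K_{\ell+1}=O(\ell^2\ln\ell)=O(\log^2n)$.

(c). The output of stage $\ell$ is $PJ_Fz$, and $\|J_Fz-z_\tau\|\le\res(y,a)+\|z-z_\tau\|\le3R/\tau$. Since $\tau_\ell\to\infty$, Propositions~\ref{P1}(b) and \ref{P2}(c) finish the proof.
\end{proof}

An agent needs no history to answer a message, so different rounds may use different agents.

\begin{corollary}
Let Assumption~\ref{A1} hold, let $G>0$, and suppose $\|a\|\le G$ for all $a$ in the range of every $A_i$. Let stage $\ell$ take $n$ rounds and let $\varepsilon\in(0,1)$. In each round, let $g$ be the average of the reports of $S\ge n^{11}/\varepsilon$ agents, drawn afresh, independently and uniformly. With probability at least $1-\varepsilon$, the graph point defined for all $M$ agents by the last message has residual at most $(2R+5G)/\tau_\ell$.
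\end{corollary}

\begin{proof}
Given the past, $\mathbb E\|g-Pa\|^2\le G^2/S$. Take $\vartheta=G\tau_\ell^{-5}$. By Markov's inequality, the probability that some round has $\|g-Pa\|>\vartheta$ is at most $n\tau_\ell^{10}/S$. This is at most $\varepsilon$ because $\tau_\ell\le n$. Now apply (\ref{stage}).
\end{proof}

The sample size is independent of $M$; we have not tried to optimize its exponent.

To compare methods by their distance to the solution, we use the following class.

\begin{definition}
The class $\mathcal C$ consists of the problems (\ref{prob}), with $x_0=0$, in which every $A_i-\Id$ is maximal monotone and $F$ has a zero $x^*+u^*$, written as in Proposition~\ref{P2}(c), with $\|x^*\|\le1$ and $\|u^*\|\le1$.
\end{definition}

Problems with $\mu$-strongly monotone operators, $\|u^*\|\le\sigma$ and $\|x^*-x_0\|\le\sigma/\mu$, where $\mu$ and $\sigma$ are known, reduce to $\mathcal C$ by translation and scaling. Errors are then multiplied by $\sigma/\mu$.

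\begin{theorem}\label{T2}
Let Assumption~\ref{A1} hold and let $\eta$ and $B$ be as in Theorem~\ref{T1}(a). Suitable sequences of calls to Algorithm~\ref{alg1} achieve the following, with constants depending only on $\eta$ and $B$.
\begin{description}
\item[(a).] On $\mathcal C$, the distance to $x^*$ after $n$ rounds is $O(n^{-1+\eta})$. Storage and evaluations per agent and round are $O(\log n)$.
\item[(b).] Suppose that $\dist(z,\zer F)\le\kappa\|v\|$ whenever $v\in Fz$ and $\|z-x_0\|\le3R$, with $\kappa\ge2$ known. Then a point within $2^{-j}R$ of the solution set is found in $O(j\kappa^{1/(1-\eta)})$ rounds. Storage and evaluations per agent and round are $O(j+\log\kappa)$.
\end{description}
\end{theorem}

\begin{proof}
(a). Suppose $\|x_j-x^*\|\le\delta=2^{-j}$, which holds for $j=0$. Take the least $\ell$ with $\tau=B^\ell\ge8/\delta$. Run $\Solve(\ell;x_j,x_j,\emptyset)$ for the operators $\delta A_i$ and set $x_{j+1}=\xi^+$.

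The partial inverse $F_\delta$ of these operators has the zero $z^*=x^*+\delta u^*$, and $\|x_j-z^*\|^2\le2\delta^2$. For $z_\tau=J_{\tau F_\delta}x_j$, Proposition~\ref{P2}(a) and strong monotonicity give
\[
\delta\|Pz_\tau-x^*\|^2\le\frac1\tau\langle z_\tau-z^*,x_j-z_\tau\rangle\le\frac{\|x_j-z^*\|^2}{4\tau}\le\frac{\delta^3}{16}.
\]
Lemma~\ref{L2} gives $\|x_{j+1}-Pz_\tau\|\le\|x_j-z_\tau\|/8\le\delta/4$. Hence $\|x_{j+1}-x^*\|\le\delta/2$. The call takes at most $2K^\ell\le2(8B\,2^j)^{1/(1-\eta)}$ rounds. Summing over $j$ gives the rate, and Lemma~\ref{L1} gives the other bounds.

(b). Take the least $\ell$ with $\tau=B^\ell\ge3\kappa$. Starting from $\xi=x_0$ and the empty program, repeat
\[
(p,g,\xi)\leftarrow\Solve(\ell;\xi,\xi,\pi),\qquad \pi\leftarrow\pi\cdot\mathsf U(1,\tau,p,g)\cdot\mathsf D(0).
\]
In call $j=0,1,\dots$ the anchor and the warm start are the same point $w^j$, with $w^0=x_0$ and $w^{j+1}=z^+$. Put $d_j=\dist(w^j,\zer F)$. Then $\|w^j-J_{\tau F}w^j\|\le d_j$, and $\|w^{j+1}-J_{\tau F}w^j\|\le d_j/8$ by Lemma~\ref{L2}.

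If $d_k\le2^{-k}R$ for $k\le j$, then $\|J_{\tau F}w^j-x_0\|\le\frac98\sum_{k\le j}d_k\le3R$. The error bound therefore applies, and $d_{j+1}\le\kappa d_j/\tau+d_j/8\le d_j/2$. So $Pw^j$ is within $2^{-j}R$ of the solution set. Lemma~\ref{L1} gives the costs.
\end{proof}

\section{Comparison results}\label{S4}

We now compare Theorem~\ref{T2}(a) with the best possible performance of other methods. Throughout this section $H$ is infinite-dimensional and $M=2$.

\begin{definition}\label{Dprimal}
In a round of a \emph{parallel primal method}, the coordinator chooses any $m\ge1$, vectors $x^1,\dots,x^m\in H$ and steps $\lambda_1,\dots,\lambda_m>0$. Agent $i$ computes
\[
y_i^0=0,\qquad y_i^k=J_{\lambda_kA_i}(y_i^{k-1}+x^k)\quad(k=1,\dots,m),
\]
and the coordinator receives all averages $Py^k$. In a round of an \emph{incremental primal method}, the coordinator chooses $x\in H$ and $\lambda,\lambda'>0$ and receives $J_{\lambda'A_2}J_{\lambda A_1}x$. In both cases its choices and its output are arbitrary deterministic functions of everything received so far.
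\end{definition}

The definition allows any inertial term, anchor, step-size rule and amount of memory at the coordinator. For example, take the parallel algorithm of \cite{Geb} with $h_i=0$, $T_i=\Id$, and resolvents in place of proximal mappings. It is a parallel primal method with $m=1$ for every choice of its parameters.

We construct the operators while the method runs. The difficulty is that a resolvent with a long step can reveal a great deal about the solution. We prevent this by letting long steps displace the agents in a direction that the coordinator never sees.

Fix $\nu\in\{1,2\}$ and $\rho>0$, and put $r=\sqrt{\rho/2}$. A vector $c\in H$ with $\|c\|\le r$, together with finitely many triples $(y_j,b_j,\theta_j)\in H\times H\times[0,1]$, is called \emph{admissible} if, for all $j$ and $k$,
\begin{align}
\langle y_j-y_k,b_j-b_k\rangle+\rho(\theta_j-\theta_k)^2&\ge0,\label{I1}\\
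\langle y_j,b_j\rangle+\langle\nu y_j-b_j,c\rangle-\nu r^2+\rho\theta_j^2&\ge0.\label{I2}
\end{align}
Here $c$ is the part of the solution revealed so far, and $\theta_j$ measures the hidden displacement. The next lemma adapts the classical extension argument for monotone sets \cite{DF}.

\begin{lemma}\label{L3}
Let an admissible family be given, and let $x\in H$, $\gamma>0$ and $\theta\in[0,1]$. In each of the following cases one can add a triple $(y,b,\theta)$ with $y+\gamma b=x$, and replace $c$ by a vector $c'$ as indicated, so that the family remains admissible.
\begin{description}
\item[(a).] If $\theta=1$, one can take $c'=c$.
\item[(b).] If $\gamma\le1/4$ and $\|c\|^2+16\gamma\rho\le r^2$, one can take $\|c'\|^2=\|c\|^2+16\gamma\rho$.
\end{description}
\end{lemma}

\begin{theorem}\label{T3}
Let $H$ be infinite-dimensional, $M=2$ and $n\ge1$. For every parallel or incremental primal method with $n$ rounds, there is a problem in $\mathcal C$ on which its output $\hat x$ satisfies
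\[
\|\hat x-x^*\|\ge\frac1{96\sqrt n}.
\]
This order is sharp. The plain averaged and composed resolvent iterations with steps $1/(k+1)$, $k=0,1,\dots$, have error at most $\sqrt{2/(n+1)}$ on $\mathcal C$.
\end{theorem}

\begin{proof}
Take $\nu=1$ in the parallel case. In the incremental case take $\nu=2$, and treat the evaluation of $J_{\lambda A_1}x$ as a round with $m=1$. Put $\gamma_0=1/(64n)$ and $\rho=\gamma_0/36$. We build $A_1=\Id+W$ with $W$ maximal monotone, so that
\begin{equation}\label{shift}
J_{\lambda A_1}x=J_{\gamma W}\big((1-\gamma)x\big),\qquad\gamma=\lambda/(1+\lambda).
\end{equation}

\emph{Answers.} Start with $c=0$ and no triples. In a given round put $\gamma_k=\lambda_k/(1+\lambda_k)$ and $\Gamma_k=\gamma_1+\dots+\gamma_k$ for $1\le k\le m$. Define $\phi_0=0$ and
\begin{equation}\label{phi}
(\gamma_0+\gamma_k)\phi_k=\gamma_k+(1-\gamma_k)\gamma_0\phi_{k-1},\qquad\theta_k=\min\{1,3\phi_k\}.
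\end{equation}
With $\phi_\infty=1/(1+\gamma_0)$, this recursion gives
\[
0\le\phi_\infty-\phi_k=\phi_\infty\prod_{l=1}^k\frac{1-\gamma_l}{1+\gamma_l/\gamma_0}\le\frac{\phi_\infty}{1+\Gamma_k/\gamma_0}.
\]
Hence $\phi_k\ge0$. If $\Gamma_k\ge\gamma_0$, then $\phi_k\ge\phi_\infty/2\ge1/3$, so $\theta_k=1$.

Set $y_0=0$. For $k=1,\dots,m$ add a triple $(y_k,b_k,\theta_k)$ with
\begin{equation}\label{vis}
y_k+\gamma_kb_k=(1-\gamma_k)(y_{k-1}+x^k),
\end{equation}
using Lemma~\ref{L3}(b) while $\Gamma_k<\gamma_0$ and Lemma~\ref{L3}(a) afterwards. One round increases $\|c\|^2$ by at most $16\gamma_0\rho$, however large $m$ is. Thus $\|c\|^2\le16n\gamma_0\rho=r^2/2$ throughout, and the lemma always applies. Answer $y_1,\dots,y_m$ in the parallel case and $y_1/(1+\lambda')$ in the incremental case.

\emph{The operators.} After $n$ rounds, index all triples and their numbers $\phi$ by $j$. Choose orthonormal $e',e''$ orthogonal to $\hat x$, to $c$, and to all $y_j$, $b_j$ and queried vectors. Put
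\[
x^*=c+\sqrt{r^2-\|c\|^2}\,e',\qquad t_j=-\tfrac12\gamma_0\phi_j,\qquad s_j=\tfrac12(1-\phi_j).
\]
Consider the pairs $(y_j+t_je'',\,b_j+s_je'')$ together with $(x^*,-\nu x^*+\frac12e'')$. The $e''$-components of the last pair correspond to $\phi=\theta=0$. For any two pairs, these components contribute
\[
\tfrac14\gamma_0(\phi-\phi')^2\ge\rho(\theta-\theta')^2
\]
to the monotonicity product. Moreover, (\ref{I2}) says that $\langle y_j-x^*,b_j+\nu x^*\rangle+\rho\theta_j^2\ge0$. Together with (\ref{I1}), this shows that the pairs form a monotone set. Let $W$ be a maximal monotone extension of it.

Within a round, (\ref{phi}) is the identity $t_k+\gamma_ks_k=(1-\gamma_k)t_{k-1}$ with $t_0=0$. By (\ref{shift}) and (\ref{vis}), agent 1 therefore computes exactly $y_k+t_ke''$.

In the parallel case let $A_2=LA_1L$, where $L$ is the reflection that reverses $e''$ and fixes its orthogonal complement $V$. Agent 2 computes $y_k-t_ke''$, so the average is $y_k$. Also $\frac12e''\in A_1x^*$ and $-\frac12e''\in A_2x^*$.

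In the incremental case let $A_2=\Id+N_V$, where $N_V$ is the normal cone operator of $V$. Then $J_{\lambda'A_2}(y_1+t_1e'')=y_1/(1+\lambda')$. Also $-x^*+\frac12e''\in A_1x^*$ and $x^*-\frac12e''\in A_2x^*$.

In both cases the problem lies in $\mathcal C$ and reproduces all answers. Finally,
\[
\|\hat x-x^*\|^2\ge r^2-\|c\|^2\ge\rho/4=1/(96^2n).
\]

\emph{Sharpness.} Both plain iterations $x\mapsto x^+$ satisfy
\begin{equation}\label{plain}
(1+2\lambda)\|x^+-x^*\|^2\le\|x-x^*\|^2+\lambda^2 .
\end{equation}
For the averaged iteration, square and average the inequalities $\|J_{\lambda A_i}x-x^*\|\le\|x-x^*-\lambda u_i^*\|/(1+\lambda)$, using $Pu^*=0$. For the composed iteration let $y=J_{\lambda A_1}x$ and $u=u_1^*=-u_2^*$. Strong monotonicity gives
\begin{align*}
\|y-x^*\|^2&\le\|x-x^*\|^2-2\lambda\langle u,y-x^*\rangle,\\
(1+2\lambda)\|x^+-x^*\|^2&\le\|y-x^*\|^2-\|x^+-y\|^2+2\lambda\langle u,x^+-x^*\rangle .
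\end{align*}
Adding these and using $2\lambda\langle u,x^+-y\rangle-\|x^+-y\|^2\le\lambda^2$ gives (\ref{plain}). For $0<\lambda\le1$ we have $(2\lambda+\lambda^2)/(1+2\lambda)\le2\lambda/(1+\lambda)$. Hence $\|x_k-x^*\|^2\le2/(k+1)$ follows by induction.
\end{proof}

For completeness we check that the exponent in Theorem~\ref{T2}(a) cannot be pushed beyond $1$, even with stored multipliers. This is the standard chain construction, as in \cite{WS}.

\begin{proposition}
Let $H$ be infinite-dimensional and $M=2$. A deterministic method that evaluates $N\ge1$ individual resolvents, at arbitrary points and step sizes, has error at least $1/(9N)$ on some problem in $\mathcal C$.
\end{proposition}

\begin{proof}
Let $d=2N$ and $t=1/(3d^{3/2})$. For orthonormal $e_1,\dots,e_d$, let $C_1$ be the affine subspace given by $\langle x,e_1\rangle=t$ and $\langle x,e_{k+1}-e_k\rangle=0$ for even $k<d$. Let $C_2$ be given by $\langle x,e_{k+1}-e_k\rangle=0$ for odd $k<d$. Take $A_i=\Id+N_{C_i}$ and
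\[
x^*=t\sum_{k=1}^de_k=t\Big(de_1+\sum_{k<d}(d-k)(e_{k+1}-e_k)\Big).
\]
Then $u_2^*=x^*-2t\sum_{k\text{ odd}}(d-k)(e_{k+1}-e_k)$ lies in $A_2x^*$, and $-u_2^*\in A_1x^*$. Since $\|u_2^*\|\le3td^{3/2}=1$, the problem lies in $\mathcal C$.

Here $J_{\lambda A_i}x$ is the projection of $x/(1+\lambda)$ onto $C_i$. Choose $e_k$, just after the $k$-th query, orthogonal to the first $k$ queries. The $k$-th answer then depends only on that query and on $e_1,\dots,e_k$. Choose $e_{N+1},\dots,e_d$ orthogonal to all queries and to the output. The error is at least $t\sqrt N\ge1/(9N)$.
\end{proof}

\section*{Conclusions}

Stored multipliers are not needed for nearly optimal distributed resolvent splitting. A common message of logarithmic length lets memoryless agents solve any consistent monotone inclusion (\ref{prob}) with residual $O(n^{-1+\eta})$ and strong convergence. In contrast, the deterministic primal methods of Definition~\ref{Dprimal} cannot beat $n^{-1/2}$ on strongly monotone problems.

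Several questions remain. We do not reach the exact rate $1/n$ with polylogarithmic storage, and our constants grow as $\eta\to0$. We do not show that logarithmic storage is necessary: Theorem~\ref{T3} does not cover randomized methods, nor arbitrary local programs with a bounded number of resolvent evaluations. The results are worst-case bounds, and we have not tested the methods numerically.

\section{Appendices}

\section*{APPENDIX A. Proofs of the Lemmas in Subsection~\ref{S31}}

\subsection*{APPENDIX A.1. Proof of Lemma~\ref{L1}}

\begin{proof}
The number of rounds satisfies $N_0=1$ and $N_\ell=KN_{\ell-1}+1$. A recursive call receives the program of its caller followed by at most $K-1$ instructions $\mathsf U$ and one instruction $\mathsf D$. Hence all programs sent have length at most $d+K\ell$. An instruction needs at most one resolvent evaluation, and (\ref{round}) needs one more.

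At any time the programs of the active calls are prefixes of a single list, which holds at most two vectors per instruction. Each of the at most $\ell+1$ active calls keeps a bounded number of further vectors.
\end{proof}

\subsection*{APPENDIX A.2. Proof of Lemma~\ref{L2}}

\begin{proof}
By (\ref{round}), the last round of any call satisfies $\tau y+a=\tau p+u$. Applying $Q$ and $P$, and using $\xi^+=p-g/\tau$, we get
\begin{equation}\label{basic}
\tau Qy+Qa=Qw,\qquad\|\xi^+-Py\|=\frac{\|Pa-g-Pu\|}{\tau}\le\frac{2\vartheta}\tau .
\end{equation}
In particular, $z^+$ is within $2\vartheta$ of $Py+Qa$.

Put $E_\ell=3(4B^2)^\ell$; we use induction on $\ell$. If $\ell=0$, then $y+a=x+u=w+Pu$. By Proposition~\ref{P2}(b), $Py+Qa=J_F(w+Pu)$, so $\|z^+-J_Fw\|\le3\vartheta$.

Let $\ell\ge1$ and $\bar z=J_{\tau F}w$. Since $(w-\bar z)/\tau\in F\bar z$,
\begin{equation}\label{resid}
\bar z=J_{\alpha\tau F}\big(\alpha w+(1-\alpha)\bar z\big).
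\end{equation}

\emph{The inner iteration.} The program $\pi_k$ produces $(u,s^k)$ for some $s^k$, with $s^0=s$. The instruction $\mathsf U(\alpha,\alpha\tau,p_k,g_k)$ repeats the computation made in the last round of the $k$-th inner call. Hence $s^k=a^k-g_k$, where $(y^k,a^k)$ is the graph point of that round. It follows that $\|Ps^k\|\le\vartheta$, so every inner call satisfies the hypothesis of the lemma.

Put $z_k=\xi_k+Qs^k$. The $k$-th inner call has anchor $w_k=\alpha w+(1-\alpha)z_{k-1}$, warm start $z_{k-1}$, and result $z_k$. Let $d_k=\|z_k-\bar z\|$. By (\ref{resid}),
\[
\|J_{\alpha\tau F}w_k-\bar z\|\le(1-\alpha)d_{k-1},\qquad\|z_{k-1}-J_{\alpha\tau F}w_k\|\le2d_{k-1}.
\]
The induction hypothesis gives $d_k\le(1-\alpha/2)d_{k-1}+E_{\ell-1}\vartheta$. By Condition~\ref{C1}, $(1-\alpha/2)^{K-1}\le1/(8B^2)$, and therefore
\begin{equation}\label{inner}
\max\{d_{K-1},d_K\}\le\frac{d_0}{8B^2}+2BE_{\ell-1}\vartheta .
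\end{equation}

\emph{The erasure.} We compare the final graph point $(y,a)$ with $(y^K,a^K)$. Put
\[
e=\tau(y-y^K)+(a-a^K).
\]
Monotonicity gives $\tau^2\|y-y^K\|^2+\|a-a^K\|^2\le\|e\|^2$. Since $\tau\ge1$,
\[
\|(Py+Qa)-(Py^K+Qa^K)\|\le\|e\|,\qquad\text{so}\qquad\|z^+-z_K\|\le\|e\|+4\vartheta .
\]
We have $Qa^K=Qz_K$. Identity (\ref{basic}) for the last inner call gives $\alpha\tau Qy^K=Qw_K-Qz_K$. Together with (\ref{basic}) for the present call, this yields
\[
Qe=Qw-B(Qw_K-Qz_K)-Qz_K=(B-1)Q(z_K-z_{K-1}).
\]
The choice $\tau p=\tau\xi_K+g_K$ in Step 3 gives
\[
Pe=\tau(\xi_K-Py^K)+(g_K-Pa^K)+Pu .
\]
Since $\|\xi_K-Py^K\|\le2\vartheta/(\alpha\tau)$, we get $\|Pe\|\le(2B+2)\vartheta$. Combining these estimates with (\ref{inner}),
\begin{align*}
\|z^+-\bar z\|&\le d_K+(B-1)(d_K+d_{K-1})+(2B+6)\vartheta\\
&\le\frac{d_0}{4B}+\big((4B^2-2B)E_{\ell-1}+2B+6\big)\vartheta .
\end{align*}
Finally, $2BE_{\ell-1}\ge6B\ge2B+6$, so the coefficient of $\vartheta$ is at most $4B^2E_{\ell-1}=E_\ell$. As $d_0=\|z-J_{\tau F}w\|$, the induction is complete.
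\end{proof}

\section*{APPENDIX B. Proof of the Lemma in Section~\ref{S4}}

\subsection*{APPENDIX B.1. Proof of Lemma~\ref{L3}}

\begin{proof}
Let the given triples be $X_j=(y_j,b_j,\theta_j)$, $j=1,\dots,k$. In case (a) put $c'=c$. In case (b) choose a unit vector $e$ orthogonal to $x$, $c$ and all $y_j,b_j$, and put $c'=c+4\sqrt{\gamma\rho}\,e$. In both cases the given triples satisfy (\ref{I2}) with $c'$ in place of $c$.

Define the quadratic form $q(y,b,\theta)=\langle y,b\rangle+\rho\theta^2$, and put
\[
X_0=(c',-\nu c',0),\qquad\Delta=\nu(r^2-\|c'\|^2)\in[0,\rho].
\]
Then (\ref{I1}) reads $q(X_j-X_l)\ge0$ for $j,l\ge1$, and (\ref{I2}) with $c'$ reads $q(X_j-X_0)\ge\Delta$.

Let $y$ range over the span of $x$, $c'$ and all $y_j,b_j$, and put $X(y)=(y,(x-y)/\gamma,\theta)$. We need a point at which the functions
\[
\psi_0(y)=q(X(y)-X_0)-\Delta,\qquad\psi_j(y)=q(X(y)-X_j)\quad(j\ge1)
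\]
are all nonnegative. Each is a concave quadratic with leading term $-\|y\|^2/\gamma$, so we may use Proposition~\ref{P3}.

Let $\omega_0,\dots,\omega_k\ge0$ sum to one, and write $\bar X=\sum_j\omega_jX_j=(\bar y,\bar b,\bar\theta)$. Every quadratic form satisfies
\[
\sum_j\omega_jq(X-X_j)=q(X-\bar X)+\frac12\sum_{j,l}\omega_j\omega_lq(X_j-X_l).
\]
The last term is at least $\omega_0(1-\omega_0)\Delta$. Hence
\[
\sum_j\omega_j\psi_j(y)\ge q(X(y)-\bar X)-\omega_0^2\rho .
\]
Put $v=x-\bar y-\gamma\bar b$ and choose $y=\bar y+v/2$. Then $(x-y)/\gamma-\bar b=v/(2\gamma)$, and so
\[
\max_y\sum_j\omega_j\psi_j(y)\ge\frac{\|v\|^2}{4\gamma}+\rho(\theta-\bar\theta)^2-\omega_0^2\rho .
\]
In case (a) we have $\theta=1$ and $\bar\theta\le1-\omega_0$, so the right side is nonnegative. In case (b),
\[
|\langle v,e\rangle|=4\omega_0(1-\nu\gamma)\sqrt{\gamma\rho}\ge2\omega_0\sqrt{\gamma\rho},
\]
so $\|v\|^2/(4\gamma)\ge\omega_0^2\rho$, and the right side is again nonnegative. Proposition~\ref{P3} now provides $y$, and $b=(x-y)/\gamma$ completes the triple.
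\end{proof}

\end{document}
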